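# Debiased Sinkhorn barycenters average cumulants

Claude

*Autonomous unpublished manuscript*

**Abstract.** The debiased Sinkhorn barycenter of Gaussians neither spreads out nor collapses as the regularization $\varepsilon$ grows. We ask what it converges to for other inputs. The known limit of the Sinkhorn divergence does not decide this, because for the quadratic cost it only compares means. We show that the barycenter averages the *cumulants* of its inputs, order after order, for as long as positivity allows. Poisson inputs, for instance, give a Poisson limit, and every cumulant converges at the rate $\varepsilon^{-2}$. When positivity fails at a finite order $2N$, the barycenter concentrates on a real algebraic set. On the line it then converges to an explicit $N$-point Gauss quadrature rule. Thus two intervals can average to two Dirac masses, and two discs to a circle. These results hold on all of $\mathbb R^d$ for inputs with finite moments. We also identify the limit on every fixed finite support.

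## 1 Introduction

Let $\mathcal P_2$ be the set of probability measures on $\mathbb R^d$ with a finite second moment. For $\alpha,\beta\in\mathcal P_2$, entropic optimal transport (OT) and the Sinkhorn divergence are
$$
\mathrm{OT}_\varepsilon(\alpha,\beta)=\min_{\pi}\int|x-y|^2\,d\pi+\varepsilon\,\mathrm{KL}(\pi\,|\,\alpha\otimes\beta),
$$
$$
S_\varepsilon(\alpha,\beta)=\mathrm{OT}_\varepsilon(\alpha,\beta)-\tfrac12\mathrm{OT}_\varepsilon(\alpha,\alpha)-\tfrac12\mathrm{OT}_\varepsilon(\beta,\beta),
$$
where $\pi$ ranges over couplings. Given inputs $\alpha_1,\dots,\alpha_K$ and positive weights $w_k$ with sum 1, the debiased barycenter is
$$
\beta_\varepsilon=\operatorname*{argmin}_{\beta\in\mathcal P_2}\ \sum_k w_kS_\varepsilon(\alpha_k,\beta).\tag{1}
$$

Janati, Cuturi and Gramfort (2020) compared three entropic barycenters of univariate Gaussians. As $\varepsilon$ grows, the one with Lebesgue reference measure spreads without bound, and the one with product reference measure becomes a Dirac mass. In contrast, $\beta_\varepsilon$ remains Gaussian, with a variance between those of the inputs. This raises a question: *what kind of average does $\beta_\varepsilon$ compute as $\varepsilon\to\infty$, when the inputs are not Gaussian?*

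Sinkhorn divergences are known to tend to kernel distances in this limit (Ramdas et al., 2017; Genevay et al., 2018; Feydy et al., 2019). This suggests the mixture $\sum_kw_k\alpha_k$, but the Gaussian case already rules that out. For the quadratic cost, the limiting divergence is the squared distance between the means, so it determines only the mean of the barycenter.

The Gaussian formulas have been extended to several dimensions (Janati, Muzellec, Peyré and Cuturi, 2020; Mallasto et al., 2022). Chizat (2023) bounded the bias for small $\varepsilon$ and noted how little else is known about (1). Lavenant, Luckhardt and Schmitzer (2026) observed spikes in computed barycenters of non-Gaussian measures. We know of no result on the large-$\varepsilon$ barycenter beyond the mean and the explicitly solvable cases.

Related limits appear in two other areas. Katsevich and Bandeira (2023) showed that, for Gaussian mixtures with strong noise, likelihood maximization becomes a sequence of moment-matching problems. Karvonen and Särkkä (2020) showed that optimal $N$-point rules for a flattening Gaussian kernel on an interval, if unique, converge to the Gauss rule. We use their device of comparing with a competitor that is exact at low orders. In both works the target moments belong to a given measure, and in the second the number of nodes is prescribed. Here the target has to be identified, it need not belong to any measure, and the number of atoms is set by its failure to be positive.

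**Main contributions.** We show that the target is the weighted average of the input cumulants.

1. If these averages satisfy all strict positivity conditions, every cumulant of $\beta_\varepsilon$ converges to its average at the sharp rate $\varepsilon^{-2}$. Under exponential moments, the limit is the weighted convolution of the inputs.
2. If the conditions first fail at order $2N$, we find the limits of the first $2N$ cumulants and show that the mass concentrates on an algebraic set.
3. On the line, the limit is then a Gauss rule with $N$ atoms. The barycenter can also carry mass at distance at least $c\varepsilon$ from compactly supported inputs.
4. On any fixed finite support, in any dimension, the limit is a lexicographic projection of the averaged cumulants.

Section 2 states these results. Section 3 gives existence, optimality conditions and tail bounds on $\mathbb R^d$. Section 4 reduces the problem to moment matching, and Section 5 works out examples. The remaining proofs are in the appendices.

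## 2 Averaged cumulants and the limiting barycenter

**Notation.** Throughout, the inputs have finite moments of all orders. We say that they have *exponential moments* if each $M_k(z)=\int e^{z\cdot y}d\alpha_k(y)$ is finite near $z=0$. Tensors carry the entrywise inner product $\langle\cdot,\cdot\rangle$ and its norm $|\cdot|$. We write $m_j(\gamma)=\int x^{\otimes j}d\gamma$. The cumulants of a probability measure are the symmetric tensors defined by the formal identity
$$
\sum_{j\ge1}\frac{\langle\kappa_j,z^{\otimes j}\rangle}{j!}=\log\sum_{j\ge0}\frac{\langle m_j,z^{\otimes j}\rangle}{j!}.\tag{2}
$$
In particular, $\kappa_j-m_j$ is a polynomial in the moments of lower order. All limits are taken as $\varepsilon\to\infty$.

**The positivity order.** Put
$$
\bar\kappa_j=\sum_kw_k\,\kappa_j(\alpha_k),
$$
and let $s_0=1,s_1,s_2,\dots$ be the formal moments that (2) associates with these cumulants. Replacing $x^{\otimes j}$ by $s_j$ defines a linear functional $s$ on polynomials. Define
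$$
N=\min\{n\ge1:\ s(P)\le0\text{ for some nonzero polynomial }P\ge0\text{ of degree at most }2n\},
$$
with $\min\emptyset=\infty$. This number does not depend on $\varepsilon$. On the line, it is the first $n$ for which the Hankel matrix $(s_{i+j})_{0\le i,j\le n}$ is not positive definite.

**Convolution means.** A *convolution mean* of the inputs is a probability measure with cumulants $\bar\kappa_j$. With exponential moments there is at most one, and its moment generating function near zero is $\prod_kM_k^{w_k}$. For two equal weights it is the solution $\gamma$ of $\gamma*\gamma=\alpha_1*\alpha_2$. If a convolution mean exists and no nonzero polynomial vanishes on its support, then $N=\infty$.

**Theorem 1 (Convolution limit).** *Assume $N=\infty$.*

*(i) For every $j$, $\ \kappa_j(\beta_\varepsilon)=\bar\kappa_j+O(\varepsilon^{-2})$.*

*(ii) The family $(\beta_\varepsilon)$ is tight as $\varepsilon\to\infty$, and every weak limit point is a convolution mean. If the inputs have exponential moments, $\beta_\varepsilon$ converges to the convolution mean in the Wasserstein distance $W_p$ for every $p<\infty$.*

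*Proof.* See Appendix B.1.

**Loss of positivity.** When $N$ is finite, the averaging runs up to order $2N-1$, and the barycenter becomes singular in the limit.

**Theorem 2 (Concentration on an algebraic set).** *Assume $N<\infty$.*

*(i) For $j<2N$, $\ \kappa_j(\beta_\varepsilon)\to\bar\kappa_j$. The error is $O(\varepsilon^{-2})$ for $j\le2N-4$.*

*(ii) The tensor $\kappa_{2N}(\beta_\varepsilon)$ converges to the Euclidean projection of $\bar\kappa_{2N}$ onto the closure of the nonempty convex set*
$$
\{\kappa_{2N}(\gamma):\ \gamma\text{ a compactly supported probability measure},\ \kappa_j(\gamma)=\bar\kappa_j\text{ for }j<2N\}.
$$

*(iii) There is a nonzero polynomial $P\ge0$ of degree at most $2N$ with $\int P\,d\beta_\varepsilon\to0$. Every weak limit point is therefore carried by $\{P=0\}$.*

*(iv) If the inputs are invariant under the orthogonal group, $\beta_\varepsilon$ converges weakly to a mixture of the uniform measures on at most $N$ concentric spheres, one of which may have radius zero.*

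*Proof.* See Appendix B.1.

**Gauss quadrature on the line.** Let $d=1$ and $N<\infty$. Since $s(q^2)>0$ for every nonzero $q$ of degree less than $N$, there is a unique monic polynomial $p_N$ of degree $N$ with $s(p_Nq)=0$ for all such $q$. By the classical construction of Gauss rules (Gautschi, 2004, §1.4), its zeros are real and simple. They carry a unique measure $\gamma_G$, with positive weights, such that $m_j(\gamma_G)=s_j$ for $j<2N$. Put
$$
\eta=m_{2N}(\gamma_G)-s_{2N}=-s(p_N^2).
$$

**Theorem 3 (Quadrature limit).** *Let $d=1$ and $N<\infty$.*

*(i) We have $\eta\ge0$, and $\beta_\varepsilon\to\gamma_G$ in $W_{2N}$.*

*(ii) Suppose that $\eta>0$ and that the inputs have exponential moments. There are $c,c'>0$ such that, for all large $\varepsilon$, the restriction of $\beta_\varepsilon$ to $[-c\varepsilon,c\varepsilon]$ consists of exactly $N$ atoms. The mass outside this interval is at most $e^{-c'\varepsilon}$.*

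*(iii) If in addition $\int e^{zx}d\gamma_G<\prod_kM_k(z)^{w_k}$ for some real $z$, the mass outside this interval is positive for all large $\varepsilon$.*

*Proof.* See Appendix B.2.

A convolution mean on the line with exactly $n$ atoms gives $N=n$ and equals $\gamma_G$. For univariate inputs with exponential moments, Theorems 1 and 3 therefore give a complete answer: *$\beta_\varepsilon$ converges to the convolution mean if there is one, and to the Gauss rule of $s$ otherwise.*

**Fixed supports.** Let $\mathcal X\subset\mathbb R^d$ be finite and nonempty, for instance a pixel grid. Let $\beta^{\mathcal X}_\varepsilon$ minimize the objective in (1) over probability measures on $\mathcal X$.

**Theorem 4 (Lexicographic limit).** *Assume that the inputs are compactly supported. Among probability measures $\gamma$ on $\mathcal X$, minimize $|\kappa_1(\gamma)-\bar\kappa_1|$. Among the minimizers, minimize $|\kappa_2(\gamma)-\bar\kappa_2|$, and continue in this way. Exactly one measure survives all the steps, and $\beta_\varepsilon^{\mathcal X}$ converges to it.*

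*Proof.* See Appendix B.3.

## 3 The barycenter exists and has controlled tails

**Notation.** Put $\tau=2/\varepsilon$ and
$$
J(\beta,\alpha)=\max_\pi\ \tau\int x\cdot y\,d\pi-\mathrm{KL}(\pi\,|\,\beta\otimes\alpha).
$$
Expanding the square shows that (1) is equivalent to minimizing
$$
\tfrac12J(\beta,\beta)-\sum_kw_kJ(\beta,\alpha_k).\tag{3}
$$
For positive measures, let $L_\mu(x)=\int e^{\tau x\cdot y}d\mu(y)$ and $[\mu,\mu']=\int L_\mu\,d\mu'$. If both measures are finite and compactly supported, then
$$
[\mu,\mu']=\sum_{j\ge0}\frac{\tau^j}{j!}\langle m_j(\mu),m_j(\mu')\rangle.\tag{4}
$$
Hence $[\mu,\mu']^2\le[\mu,\mu][\mu',\mu']$. Monotone convergence extends this inequality to $\sigma$-finite positive measures.

**Dual problem.** We use the following standard facts for $\alpha,\beta\in\mathcal P_2$ (Nutz, 2022, §4). The optimal plan is unique and equals $e^{\tau x\cdot y-\phi(x)-\psi(y)}\beta\otimes\alpha$, with $\phi\in L^1(\beta)$ and $\psi\in L^1(\alpha)$. Its value is $J=\int\phi\,d\beta+\int\psi\,d\alpha$. For all integrable $f,g$,
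$$
J(\beta,\alpha)\le\int f\,d\beta+\int g\,d\alpha+\iint e^{\tau x\cdot y-f(x)-g(y)}d\beta\,d\alpha-1.\tag{5}
$$

**Symmetric terms.** When $\alpha=\beta$, symmetry allows us to take $\phi=\psi$. Put $\nu_\beta=e^{-\phi}\beta$. Up to a Gaussian factor, this is the change of variables of Feydy et al. (2019), and the scaling $d$ of Janati, Cuturi and Gramfort (2020). The marginal constraint gives
$$
\beta=L_{\nu_\beta}\,\nu_\beta,\qquad[\nu_\beta,\nu_\beta]=1.
$$
We extend $\phi$ to all of $\mathbb R^d$ by $\phi=\log L_{\nu_\beta}$. Cauchy–Schwarz against $\delta_x$ gives $\phi(x)\le\tau|x|^2/2$. In particular, $\phi$ is finite, smooth and convex.

**Lemma 1.** *For every nonempty closed $\mathcal X\subset\mathbb R^d$, the objective (3) has a unique minimizer among the measures in $\mathcal P_2$ supported in $\mathcal X$.*

**Optimality condition.** Let $\beta$ be this minimizer. Let $\pi_k$ and $(\phi_k,\psi_k)$ be the plan and potentials of $J(\beta,\alpha_k)$, normalized by $\int\phi_k\,d\beta=0$. Put
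$$
\nu_k=e^{-\psi_k}\alpha_k,\qquad\lambda=e^{J(\beta,\beta)}\ge1,\qquad\mu=\lambda^{-1/2}\nu_\beta.
$$
The marginal constraint gives $\phi_k=\log L_{\nu_k}$ almost everywhere for $\beta$. We use this formula to define $\phi_k$ everywhere, allowing the value $+\infty$. Note that $\beta=\lambda L_\mu\,\mu$ and $[\mu,\mu]=1/\lambda$.

**Lemma 2.** *On $\mathcal X$,*
$$
L_\mu\ \ge\ \prod_kL_{\nu_k}^{w_k},\tag{6}
$$
*with equality $\beta$-almost everywhere.*

Both lemmas are proved in Appendix A. For sub-Gaussian measures, (6) is the first-order condition of Janati, Cuturi and Gramfort (2020). Its logarithm compares cumulant generating functions at the small argument $\tau x$, which explains why cumulants appear. To use it on $\mathbb R^d$, we must control the mass at large distances.

**Tails.** From here to the end of Section 4, $\mathcal X=\mathbb R^d$, $X\sim\beta=\beta_\varepsilon$ and $(X,Y_k)\sim\pi_k$.

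**Lemma 3.** *Let $T=\sum_kw_k\mathbb E[Y_k|X]$. There is a random variable $Z>0$ with $\mathbb EZ\le C_d$ such that*
$$
|X|\le2|T|+C_d\sqrt{\varepsilon(1+\log_+Z)}.
$$
*In particular, $\|X\|_p\le2\sum_kw_k\|Y_k\|_p+C_{d,p}\sqrt\varepsilon$ for $1\le p<\infty$.*

*Proof.* By (6), each $\phi_k$ is finite everywhere, hence smooth. The function $\phi-\sum_kw_k\phi_k$ is minimal on the support of $\beta$, so its gradient vanishes there. Since $\nabla\phi_k(X)=\tau\mathbb E[Y_k|X]$, this gives $\nabla\phi(X)=\tau T$.

Put $\ell(x)=\tau|x|^2/2-\phi(x)\ge0$. Convexity gives
$$
\phi(X)+\tau T\cdot(T-X)\le\phi(T)\le\tau|T|^2/2,
$$
which rearranges to $\tau|X-T|^2\le2\ell(X)$.

The measure $\sigma=e^\ell\beta$ satisfies $\int e^{-\tau|x-y|^2/2}d\sigma(y)=e^{-\ell(x)}\le1$ for every $x$. Each ball of radius $\tau^{-1/2}$ therefore has $\sigma$-mass at most $\sqrt e$. Summing over a lattice cover shows that $Z=e^{\ell(X)}(1+\tau|X|^2)^{-d}$ has expectation at most $C_d$. Finally,
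$$
\tau|X|^2\le2\tau|T|^2+4\ell(X)\le2\tau|T|^2+4d\log(1+\tau|X|^2)+4\log_+Z.
$$
The inequality $4d\log(1+v)\le v/2+C_d$ absorbs the middle term. $\square$

Sub-Gaussian inputs thus have a sub-Gaussian barycenter. For such inputs, (1) agrees with the minimizer over sub-Gaussian measures used in earlier work.

## 4 Reduction to moment matching

**Centering.** Centering both arguments of $S_\varepsilon$ subtracts the squared distance between their means. So $\beta$ has mean $\bar\kappa_1$, and its centered version is the barycenter of the centered inputs. We assume in this section that all these measures are centered and that $\tau$ is small. Constants do not depend on $\tau$, and $O(\tau^\infty)$ means $O(\tau^n)$ for every $n$. Put $B=\|X\|_4^2$. Lemma 3 gives $B\le C/\tau$.

**Lemma 4.** *We have $\nu_k\le\alpha_k$ and, for every $p\ge0$,*
$$
\int(1+|y|)^p\,d(\alpha_k-\nu_k)\le C_p\,\tau^2B.
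$$

*Proof.* Write $J_k=J(\beta,\alpha_k)=\int\psi_k\,d\alpha_k$. Jensen's inequality in the two marginal constraints gives $\psi_k\ge0$ and $\phi_k\ge-J_k$. The first of these proves $\nu_k\le\alpha_k$.

Let $\theta$ be the density of $\pi_k$ with respect to $\beta\otimes\alpha_k$, and let $I$ be its relative entropy. Then $\|\sqrt\theta-1\|_2^2\le I$. Writing $\theta-1=(\sqrt\theta-1)(\sqrt\theta+1)$, we obtain
$$
\mathbb E[X\cdot Y_k]=\iint x\cdot y\,(\theta-1)\,d\beta\,d\alpha_k\le2\sqrt I\,\|X\|_4\|Y_k\|_4.
$$
Hence $0\le J_k=\tau\mathbb E[X\cdot Y_k]-I\le\tau^2B\|Y_k\|_4^2$.

Put $b=e^{-\phi_k}\beta$. It has mass at least 1 by Jensen's inequality, and $b\le e^{J_k}\beta$. The positive measure $e^{J_k}\beta-b$ thus has mass at most $C\tau^2B$ and second moment at most $CB$. Since $\beta$ is centered, Cauchy–Schwarz gives $|\int x\,db|\le C\tau B$.

Now integrate $g(y)=(1+|y|)^p$ against $\pi_k=e^{\tau x\cdot y}\,b\otimes\nu_k$, using $e^t\le1+t+t^2(1+e^t)$:
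$$
\int g\,d\alpha_k\le e^{J_k}\!\int g\,d\nu_k+\tau\Big|\int x\,db\Big|\int g|y|\,d\nu_k+\tau^2\!\int g|x|^2|y|^2\,d(b\otimes\nu_k+\pi_k).
$$
By Cauchy–Schwarz in the last integral, the right side is at most $\int g\,d\nu_k+C_p\tau^2B$. $\square$

**Truncation.** Let $\tilde\nu_k$ be the restriction of $\nu_k$ to $\{|y|\le\tau^{-1/4}\}$. Let $\tilde\mu$ be the restriction of $\mu$ to $D=\{|x|\le\tau^{-3/4}\}$. Define
$$
G(z)=\prod_k\Big(\int e^{z\cdot y}d\tilde\nu_k\Big)^{w_k},\qquad s_j^\tau=\nabla^jG(0),\qquad\tilde\beta=\lambda\,G(\tau\,\cdot)\,\tilde\mu.
$$
For $|z|\le\tau^{1/4}$, the exponents $z\cdot y$ lie in $[-1,1]$. The mass of $\tilde\nu_k$ tends to 1, and $\tilde\nu_k\le\alpha_k$. So each derivative of $G$ is bounded on this ball, uniformly in $\tau$.

The tensor $s_j^\tau$ is a smooth function of finitely many moments of the $\tilde\nu_k$. This function takes the value $s_j$ at the moments of the $\alpha_k$. Lemma 4 and Markov's inequality give
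$$
s_j^\tau=s_j+O\big(\tau^2(1+B)\big)=s_j+O(\tau).\tag{7}
$$

Equality in (6) shows that $\tilde\beta$ has density $1_D\prod_k(L_{\tilde\nu_k}/L_{\nu_k})^{w_k}\le1$ with respect to $\beta$. The mass of $\beta-\tilde\beta$ is therefore at most
$$
\beta(D^c)+\sum_k\int\Big(1-\frac{L_{\tilde\nu_k}}{L_{\nu_k}}\Big)d\beta=\beta(D^c)+\sum_k\alpha_k(|y|>\tau^{-1/4}).
$$
This is $O(\tau^\infty)$, because Lemma 3 gives $\beta(D^c)\le C_p\tau^{p/4}$ for every $p$. Cauchy–Schwarz and Lemma 3 then give
$$
\int(1+|x|)^p\,d(\beta-\tilde\beta)=O(\tau^\infty)\quad\text{for every }p.\tag{8}
$$

**A least-squares inequality.** The truncated measure almost minimizes a weighted distance between moments.

**Proposition 1.** *Let $r\ge2$ be even. Uniformly over positive measures $\gamma$ of bounded mass supported in a fixed ball,*
$$
\sum_{j\le r}\frac{\tau^j}{j!}|m_j(\tilde\mu)-s_j^\tau|^2\le\sum_{j\le r}\frac{\tau^j}{j!}|m_j(\gamma)-s_j^\tau|^2+C\tau^{r+1/4}\big(1+|m_r(\tilde\mu)|\big).
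$$

*Proof.* By (8) and $\lambda\ge1$, we have $[\mu,\mu]=1/\lambda=\int G(\tau x)\,d\tilde\mu+O(\tau^\infty)$. By (6), $[\mu,\gamma]\ge\int G(\tau x)\,d\gamma$. Since $[\tilde\mu,\tilde\mu]\le[\mu,\mu]$ and $2[\mu,\gamma]\le[\mu,\mu]+[\gamma,\gamma]$, it follows that
$$
\tfrac12[\tilde\mu,\tilde\mu]-\tfrac12[\gamma,\gamma]\le[\mu,\mu]-[\mu,\gamma]\le\int G(\tau x)\,d(\tilde\mu-\gamma)+O(\tau^\infty).
$$
Expand the left side by (4). The terms of order above $r$ are nonnegative for $\tilde\mu$, and they sum to $O(\tau^{r+1})$ for $\gamma$. On $D$, Taylor's formula gives
$$
\Big|G(\tau x)-\sum_{j\le r}\frac{\tau^j}{j!}\langle s_j^\tau,x^{\otimes j}\rangle\Big|\le C|\tau x|^{r+1}\le C\tau^{r+1/4}|x|^r.
$$
As $r$ is even, $\int|x|^rd\tilde\mu\le C|m_r(\tilde\mu)|$. Completing the squares proves the claim. $\square$

**Convergence of moments.** Write $m_{<r}=(m_0,\dots,m_{r-1})$, and similarly for $s$. Let $\mathcal M_n$ be the convex cone generated by the vectors $(x^{\otimes j})_{0\le j\le n}$, in the space of tuples of symmetric tensors. The separation theorem gives the following fact.

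> (S) If $v$ is not interior to $\mathcal M_n$, some nonzero polynomial $P\ge0$ of degree at most $n$ has a nonpositive pairing with $v$.

Let $\mathcal F_r$ be the closure of the convex set of tensors $m_r(\gamma)$, where $\gamma$ is a compactly supported positive measure with $m_{<r}(\gamma)=s_{<r}$.

**Proposition 2.** *Let $r$ be an even integer with $2\le r\le2N$. Then $\mathcal F_r\neq\emptyset$, $\ m_{<r}(\beta)\to s_{<r}$, and $m_r(\beta)$ converges to the projection of $s_r$ onto $\mathcal F_r$. Moreover, $m_j(\beta)=s_j+O(\tau^2)$ for $j\le r-4$.*

*Proof. Step 1: correcting moments.* A nonzero nonnegative polynomial of degree less than $r$ has degree at most $r-2$, so $s$ is positive on it. By (S), $s_{<r}$ is interior to $\mathcal M_{r-1}$. Choose a finite set $E$ such that $m_{<r}$ maps the signed measures on $E$ onto the whole space. We can subtract from $s_{<r}$ a small multiple of the moments of the counting measure of $E$ and stay in the cone. This gives a finitely supported positive measure $\gamma_0$ that charges every point of $E$ and satisfies $m_{<r}(\gamma_0)=s_{<r}$. In particular, $\mathcal F_r\ne\emptyset$.

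Fix $\delta\in(0,1)$. Suppose that positive measures $\gamma_\tau$ and vectors $v_\tau$ satisfy $m_{<r}(\gamma_\tau)\to s_{<r}$ and $v_\tau\to s_{<r}$. Adding a signed measure on $E$ of size $o(1)$ to $(1-\delta)\gamma_\tau+\delta\gamma_0$ makes its moments of order less than $r$ equal to $v_\tau$. The corrected measure is positive for small $\tau$.

*Step 2: the moments of $\tilde\mu$.* Take a compactly supported positive $\gamma$ with $m_{<r}(\gamma)=s_{<r}$. Apply the correction with $\gamma_\tau=\gamma$ and $v_\tau=s^\tau_{<r}$, which (7) allows. Use the result as the competitor in Proposition 1:
$$
\sum_{j\le r}\frac{r!}{j!}\,\tau^{j-r}|m_j(\tilde\mu)-s_j^\tau|^2\le|(1-\delta)m_r(\gamma)+\delta m_r(\gamma_0)-s_r|^2+o(1)\big(1+|m_r(\tilde\mu)|\big).
$$
The term $j=r$ shows that $m_r(\tilde\mu)$ is bounded. Therefore
$$
m_j(\tilde\mu)=s_j^\tau+O(\tau^{(r-j)/2})\qquad(j\le r).\tag{9}
$$
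Letting $\delta\to0$ and varying $\gamma$, we see that every limit point $t$ of $m_r(\tilde\mu)$ satisfies $|t-s_r|\le\operatorname{dist}(s_r,\mathcal F_r)$.

Next apply the correction with $\gamma_\tau=\tilde\mu$ and $v_\tau=s_{<r}$. It shows that $(1-\delta)t+\delta m_r(\gamma_0)\in\mathcal F_r$ for every $\delta$. Hence $t\in\mathcal F_r$, and $t$ is the projection of $s_r$.

*Step 3: back to $\beta$.* We have $G(\tau x)\to1$ uniformly on $D$. The masses of $\tilde\beta$ and $\tilde\mu$ both tend to 1, so $\lambda\to1$. With (8), this gives
$$
\int(1+|x|)^r\,d|\beta-\tilde\mu|\to0,\tag{10}
$$
which proves the stated limits.

If $r\ge4$, we now know that $B$ is bounded. Then (7) improves to $s_j^\tau=s_j+O(\tau^2)$. Since $s_0=1$ and $s_1=0$, we get $G(\tau x)=1+O(\tau^2(1+|x|^2))$ on $D$. By (9), $m_j(\tilde\mu)=s_j+O(\tau^2)$ for $j\le r-4$. The case $j=0$ gives $\lambda=1+O(\tau^2)$, and (8) transfers the estimates to $\beta$. $\square$

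## 5 Applications

**Poisson and gamma laws.** Poisson laws with parameters $\theta_k$ have a barycenter that converges to the Poisson law with parameter $\sum_kw_k\theta_k$. The limit lives on the integers, although (1) places no constraint on the support. Gamma laws with a common scale give the gamma law with the averaged shape. In both cases the convolution mean has infinite support, so Theorem 1 applies.

**Gaussians and sharpness of the rate.** For univariate Gaussians with variances $v_k$, Janati, Cuturi and Gramfort (2020, Theorem 3) show that the variance $V$ of the barycenter lies between the extreme $v_k$ and solves
$$
\sum_kw_k\sqrt{1+4\tau^2v_kV}=\sqrt{1+4\tau^2V^2}.
$$
With $\bar v=\sum_kw_kv_k$, expanding the square roots gives
$$
V=\bar v-\frac{4\bar v}{\varepsilon^2}\sum_kw_k(v_k-\bar v)^2+O(\varepsilon^{-4}).
$$
The rate in Theorem 1 therefore cannot be improved.

**Two intervals.** Take the uniform laws on $[-1,1]$ and $[-4,4]$, with equal weights. Their Wasserstein barycenter is uniform on $[-5/2,5/2]$. The uniform law on $[-a,a]$ has $\kappa_2=a^2/3$ and $\kappa_4=-2a^4/15$. Hence $\bar\kappa_2=17/6$ and
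$$
s\big((x^2-\tfrac{17}6)^2\big)=\bar\kappa_4+2\bar\kappa_2^2=-\tfrac{97}{90}.
$$
So $N=2$, $\eta>0$, and
$$
\beta_\varepsilon\to\tfrac12\delta_{-\sqrt{17/6}}+\tfrac12\delta_{\sqrt{17/6}}.
$$
The function $\sqrt{M_1M_2}$ has exponential growth rate $5/2>\sqrt{17/6}$, so Theorem 3(iii) applies. For large $\varepsilon$, the barycenter has exactly two atoms in $[-c\varepsilon,c\varepsilon]$. It also has positive mass outside this interval, far from the convex hull of the inputs.

**Binomial laws.** Let $\alpha_k=\mathrm{Bin}(n_k,q)$ with $0<q<1$, and put $\bar n=\sum_kw_kn_k$. If $\bar n$ is an integer, the limit is $\mathrm{Bin}(\bar n,q)$. In general, the orthogonality relations of the monic Krawtchouk polynomials $p_j$ are polynomial identities in the number of trials. They give
$$
s(p_j^2)=j!\,q^j(1-q)^j\,\bar n(\bar n-1)\cdots(\bar n-j+1).
$$
For non-integer $\bar n$, this yields $N=\lceil\bar n\rceil+1$ and $\eta>0$. The limit is carried by the zeros of $p_N$. Every number $N\ge2$ of atoms thus occurs in Theorem 3(ii).

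**Two discs.** Take the uniform laws on the centered discs of radii 1 and 3, with equal weights. For a disc of radius $a$, we have $\mathbb E|Y|^2=a^2/2$, and the fourth cumulant satisfies $\sum_{i,j}(\kappa_4)_{iijj}=-a^4/6$. It follows that
$$
s(|x|^2)=\tfrac52,\qquad s(|x|^4)=\tfrac{17}3,\qquad s\big((|x|^2-\tfrac52)^2\big)=-\tfrac7{12}.
$$
Since $\bar\kappa_2$ is positive definite, $N=2$. Averaging the polynomial of Theorem 2(iii) over the orthogonal group gives $p(|x|^2)$, where $p\ne0$ has degree at most 2 and is nonnegative on $[0,\infty)$. Such a polynomial has at most one zero there. The barycenter therefore converges to the uniform measure on the circle of radius $\sqrt{5/2}$.

## Conclusion

On the line, the Wasserstein barycenter averages quantile functions. At the opposite end of the regularization path, the debiased Sinkhorn barycenter averages cumulants. It returns a weighted convolution when positivity allows, and a Gauss rule otherwise. Gaussian inputs conceal this distinction, because their cumulants vanish beyond order two.

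Our results leave the limiting measure undetermined in two cases. For non-radial inputs with free support, $d\ge2$ and $N<\infty$, we determine the limits of $2N$ cumulants and confine the mass to an algebraic set, but we do not prove that the measures converge. For $N=\infty$ and an indeterminate moment sequence, we do not identify which convolution mean is selected.

## A Existence and optimality condition

### A.1 Proof of Lemma 1

We extend to $\mathcal P_2$ the variational formula for the symmetric term in Feydy et al. (2019). For a nonzero positive measure $\rho$ with $[\rho,\rho]\le1$, put $\ell_\rho(x)=\tau|x|^2/2-\log L_\rho(x)$. This function is continuous and nonnegative. Jensen's inequality gives
$$
\int(\ell_{\nu_\beta}-\ell_\rho)\,d\beta\le\log[\rho,\nu_\beta]\le0,
$$
and therefore
$$
\frac{\mathrm{OT}_\varepsilon(\beta,\beta)}{2\varepsilon}=\int\ell_{\nu_\beta}\,d\beta\le\int\ell_\rho\,d\beta.\tag{11}
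$$

*Uniqueness.* Equality in (11) requires $[\rho,\nu_\beta]=1$. Apply (4) to restrictions to balls and let the radius grow. Fatou's lemma gives
$$
\sum_j\frac{\tau^j}{j!}|m_j(\rho)-m_j(\nu_\beta)|^2\le[\rho,\rho]+1-2[\rho,\nu_\beta]\le0.
$$
Both measures have everywhere finite Laplace transforms, so $\rho=\nu_\beta$. Since $\nu_\beta$ determines $\beta$, (11) shows that $\beta\mapsto\mathrm{OT}_\varepsilon(\beta,\beta)$ is strictly concave. Each $\mathrm{OT}_\varepsilon(\alpha_k,\cdot)$ is convex by (5). The objective is therefore strictly convex.

*Existence.* Let $\rho_0$ be the multiple of $e^{-\tau|y|^2/2}(1+|y|^2)^{-d}dy$ with $[\rho_0,\rho_0]=1$. Integrating over the unit ball around $x$ shows that $\ell_{\rho_0}(x)\le C+d\log(1+|x|^2)$. Also
$$
\mathrm{OT}_\varepsilon(\alpha_k,\beta)\ge\tfrac12\int|x|^2d\beta-\int|y|^2d\alpha_k.
$$
By (11), a minimizing sequence $(\beta_n)$ has bounded second moments. A subsequence converges weakly to some $\beta\in\mathcal P_2$ supported in $\mathcal X$.

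The terms $\mathrm{OT}_\varepsilon(\alpha_k,\cdot)$ are weakly lower semicontinuous, by tightness of the plans and lower semicontinuity of cost and entropy. For the symmetric term, use (11) with $\rho=(1-\delta)\nu_\beta+\delta\rho_0$. The function $\ell_\rho$ has logarithmic growth and is at most $\ell_{\nu_\beta}-\log(1-\delta)$. Hence
$$
\limsup_n\mathrm{OT}_\varepsilon(\beta_n,\beta_n)\le\mathrm{OT}_\varepsilon(\beta,\beta)-2\varepsilon\log(1-\delta).
$$
Letting $\delta\to0$ shows that $\beta$ is a minimizer. $\square$

### A.2 Proof of Lemma 2

Put $u=\phi-\sum_kw_k\phi_k$ and fix $x\in\mathcal X$. Let $A$ be a bounded set with $\beta(A)>0$ on which all the $\phi_k$ are bounded. Let $\beta_A$ be the normalized restriction of $\beta$ to $A$. For small $t>0$, put $\beta_t=\beta+t(\delta_x-\beta_A)$.

Apply (5) to $(\beta_t,\beta_t)$ with $f=g=\phi$. Since $e^\phi=L_{\nu_\beta}$ everywhere, the double integral is $1+O(t^2)$. Thus
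$$
\tfrac12J(\beta_t,\beta_t)\le\tfrac12J(\beta,\beta)+t\Big(\phi(x)-\int\phi\,d\beta_A\Big)+O(t^2).\tag{12}
$$

Next, let $A_k$ be a bounded set of positive $\alpha_k$-measure on which $\psi_k$ is bounded. Put
$$
Z_k=\int_{A_k}e^{\tau x\cdot y}d\nu_k,\qquad\rho_k=Z_k^{-1}e^{\tau x\cdot y}\,\nu_k|_{A_k}.
$$
The density $\theta$ of $\pi_k$ is bounded above and away from zero on $A\times A_k$. So, for small $t$, the measure $\pi_{k,t}=\pi_k+t(\delta_x-\beta_A)\otimes\rho_k$ is a coupling of $\beta_t$ and $\alpha_k$.

Write $a=d\beta_A/d\beta$ and $h=d\rho_k/d\alpha_k$, which are both bounded. The log-sum inequality bounds $\mathrm{KL}(\pi_{k,t}|\beta_t\otimes\alpha_k)$ by
$$
\iint(\theta-tah)\log(\theta-tah)\,d\beta\,d\alpha_k-\int(1-ta)\log(1-ta)\,d\beta+t\,\mathrm{KL}(\rho_k|\alpha_k).
$$
This expression equals
$$
\mathrm{KL}(\pi_k|\beta\otimes\alpha_k)-t\iint\log\theta\,d\beta_A\,d\rho_k+t\,\mathrm{KL}(\rho_k|\alpha_k)+O(t^2).
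$$
Substituting the formulas for $\theta$ and $\rho_k$ gives
$$
J(\beta_t,\alpha_k)\ge J(\beta,\alpha_k)+t\Big(\log Z_k-\int\phi_k\,d\beta_A\Big)+O(t^2).\tag{13}
$$

Since $\beta$ minimizes (3), inequalities (12) and (13) imply $\phi(x)-\sum_kw_k\log Z_k\ge\int u\,d\beta_A$. Letting the $A_k$ increase to sets of full measure gives $u(x)\ge\int u\,d\beta_A$. As $x$ and $A$ are arbitrary, $\inf_{\mathcal X}u\ge\operatorname{ess\,sup}_\beta u$. So $u$ equals its infimum $\beta$-almost everywhere. That value is $\int u\,d\beta=\frac12\log\lambda$, which is (6). $\square$

## B Proofs of the theorems

### B.1 Theorems 1 and 2

We may center the inputs, as in Section 4.

If $N=\infty$, Proposition 2 applies for every even $r$ and gives Theorem 1(i). All moments are then bounded, so the family is tight and each limit point has moments $s_j$. With exponential moments, the $s_j$ are the derivatives at zero of the analytic function $\prod_kM_k^{w_k}$. A measure with these moments has an exponential moment and is determined by them. Weak convergence and the moment bounds give convergence in every $W_p$.

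If $N<\infty$, take $r=2N$. Parts (i) and (ii) of Theorem 2 restate Proposition 2. Indeed, $\kappa_r(\gamma)-\bar\kappa_r=m_r(\gamma)-s_r$ whenever $m_{<r}(\gamma)=s_{<r}$.

For (iii), let $t=\lim m_r(\beta_\varepsilon)$. It suffices to find a nonzero $P\ge0$ of degree at most $r$ whose pairing with $(s_{<r},t)$ is nonpositive, since this pairing is $\lim\int P\,d\beta_\varepsilon$. If $t=s_r$, the definition of $N$ supplies $P$. Otherwise, since $t$ is the projection of $s_r$, the points $(s_{<r},t+h(s_r-t))$ lie outside $\mathcal M_r$ for $0<h\le1$. So $(s_{<r},t)$ is not interior to $\mathcal M_r$, and (S) supplies $P$.

For (iv), uniqueness makes $\beta_\varepsilon$ invariant under the orthogonal group. We may therefore replace $P$ by its average $p(|x|^2)$, where $p\ne0$ has degree at most $N$. Every limit point is invariant and carried by at most $N$ spheres, whose squared radii are zeros of $p$. Since the moments of order $2N$ are bounded, a limit point integrates $|x|^{2i}$ to $s(|x|^{2i})$ for $i<N$. This Vandermonde system determines the masses of the spheres. $\square$

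### B.2 Theorem 3

(i) Nonnegative polynomials on the line are sums of squares. So there is a monic $q$ of degree $N$ with $s(q^2)\le0$. Orthogonality gives $s(q^2)=s(p_N^2)+s((q-p_N)^2)$, and hence $\eta\ge0$.

If $m_{<2N}(\gamma)=s_{<2N}$, then
$$
m_{2N}(\gamma)-m_{2N}(\gamma_G)=\int p_N^2\,d\gamma\ge0.
$$
Thus $m_{2N}(\gamma_G)$ is the least element of $\mathcal F_{2N}$. As $\eta\ge0$, it is the projection of $s_{2N}$. By Proposition 2, the first $2N$ moments of $\beta_\varepsilon$ converge to those of $\gamma_G$. In particular, $\int p_N^2\,d\beta_\varepsilon\to0$.

Every limit point is therefore carried by the zeros of $p_N$ and has moments $s_0,\dots,s_{N-1}$. It must equal $\gamma_G$. Weak convergence and convergence of the moment of order $2N$ give convergence in $W_{2N}$.

(ii) We count the contact points in (6), as is customary for mixture likelihoods (Lindsay, 1983). With centered inputs, the smooth function
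$$
F(z)=\int e^{zx}d\mu-\prod_k\Big(\int e^{zy}d\nu_k\Big)^{w_k}
$$
is nonnegative on $\mathbb R$ and vanishes on $\tau\operatorname{supp}\beta_\varepsilon$. We have $\nu_k\le\alpha_k$, and the mass of $\nu_k$ tends to 1. So the product converges to $\prod_kM_k^{w_k}$ with each of its derivatives, uniformly near zero.

Choose $R$ such that $(-R,R)$ contains the support of $\gamma_G$. By (i) and (10),
$$
\frac{d^{2N}}{dz^{2N}}\int e^{zx}d\mu\ \ge\int_{[-R,R]}x^{2N}e^{zx}d\mu\ \longrightarrow\int x^{2N}e^{zx}d\gamma_G,
$$
locally uniformly in $z$. Thus $F^{(2N)}$ has a lower bound that converges uniformly near zero to a continuous function whose value at zero is $\eta>0$. There is consequently $z_0>0$ such that $F^{(2N)}>0$ on $[-z_0,z_0]$ for all small $\tau$.

By Rolle's theorem, $F$ has at most $2N$ zeros in this interval, counted with multiplicity. Each zero is at least double, because $F\ge0$. So $\beta_\varepsilon$ has at most $N$ support points in $\{|x|\le z_0\varepsilon/2\}$. By (i), it has one near each atom of $\gamma_G$. Taking $c=z_0/4$ leaves room to undo the centering.

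By Lemma 3, for large $\varepsilon$ the event $|X|>c\varepsilon$ forces $|T|>c\varepsilon/4$ or $\log Z>c''\varepsilon$, for some $c''>0$. For small $a>0$, Jensen's inequality gives $\mathbb Ee^{a|T|}\le\sum_kw_k\mathbb Ee^{a|Y_k|}<\infty$. Markov's inequality bounds both probabilities exponentially.

(iii) Suppose that the mass outside the interval vanishes along a sequence $\varepsilon\to\infty$. Along it, $\mu$ has exactly $N$ atoms, whose positions and weights converge to those of $\gamma_G$. Passing to the limit in $F(z)\ge0$ with Fatou's lemma gives $\int e^{zx}d\gamma_G\ge\prod_kM_k(z)^{w_k}$ for every real $z$. Centering multiplies both sides by the same factor, so this contradicts the assumption. $\square$

### B.3 Theorem 4

Here we do not center the measures. All supports are bounded, so the potentials are $O(\tau)$-Lipschitz and the values of $J$ are $O(\tau)$. With our normalization, the potentials are therefore $O(\tau)$ on bounded sets. Hence $\nu_k-\alpha_k$ and $\mu-\beta_\varepsilon^{\mathcal X}$ tend to zero in total variation.

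Take a sequence along which $\beta_\varepsilon^{\mathcal X}$ converges to some $\beta^*$, and put
$$
H(z)=\log\int e^{z\cdot x}d\mu-\sum_kw_k\log\int e^{z\cdot y}d\nu_k.
$$
Each derivative of $H$ is uniformly bounded near zero, and $\nabla^jH(0)\to\kappa_j(\beta^*)-\bar\kappa_j$ for $j\ge1$. By Lemma 2, $H(\tau x)\ge0$ on $\mathcal X$, with equality on the support of $\beta_\varepsilon^{\mathcal X}$. Since $\mathcal X$ is finite, this support eventually contains that of $\beta^*$. So every probability measure $\gamma$ on $\mathcal X$ satisfies
$$
\int H(\tau x)\,d(\gamma-\beta^*)\ge0.
$$

Let $\gamma\ne\beta^*$, and let $j$ be the first order at which their cumulants differ. Their moments of lower order agree, and
$$
\Delta:=\kappa_j(\gamma)-\kappa_j(\beta^*)=m_j(\gamma)-m_j(\beta^*)\neq0.
$$
Expand $H$ to order $j$, divide by $\tau^j$ and pass to the limit. This gives $\langle\kappa_j(\beta^*)-\bar\kappa_j,\Delta\rangle\ge0$, and so
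$$
|\kappa_j(\gamma)-\bar\kappa_j|^2\ge|\kappa_j(\beta^*)-\bar\kappa_j|^2+|\Delta|^2.
$$
Thus $\gamma$ ties with $\beta^*$ before step $j$ and is strictly worse at step $j$. The measure $\beta^*$ is therefore the unique survivor. Since this holds for every limit point and the simplex is compact, $\beta_\varepsilon^{\mathcal X}$ converges to it. $\square$
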